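\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dS}{\Delta S_{k+1}}
\DeclareMathOperator*{\opt}{opt}

\title{A Short Proof of the Equal Risk Pricing Equations\\ for European and American Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main result of Marzban, Delage and Li on equal risk pricing with convex risk measures: the price is determined by two separate hedging problems with no initial capital, and in discrete time these problems are solved by Bellman equations. The original derivation of the equations uses three different arguments and imports an interchangeability principle and a theorem on risk averse optimal stopping. We obtain all the equations from one telescoping identity. European options, and American options with or without commitment, differ only in the sign of one term of this identity. The proof starts from the axioms of a conditional risk mapping and does not require optimal hedges to exist. It also shows that the writer has a worst-case exercise time that can be fixed before the hedge is chosen. Finally, we prove the same authors' theorem on the no-arbitrage subset of an uncertainty set with a single projection.
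\end{abstract}

\section{Introduction}

When a market is incomplete, both parties to an option contract keep some risk after hedging, and the price decides how this risk is shared. Risk indifference pricing \cite{Xu,KS} looks at one party at a time. Equal risk pricing (ERP), introduced by Guo and Zhu \cite{GZ}, selects the price at which the two residual risks agree. Marzban, Delage and Li \cite{MDL} developed ERP for convex risk measures. Their main result has two parts. First, the price is the midpoint of an interval whose ends come from two independent hedging problems (Proposition 2.1 and Lemmas 3.3 and 3.5 of \cite{MDL}). Second, for one-step decomposable risk measures, these problems are solved by backward recursions (Propositions 3.1, 3.4 and 3.6 of \cite{MDL}).

The first part follows at once from translation invariance, as Carbonneau and Godin \cite{CG} also point out. We repeat that argument and claim no improvement on it. The work lies in the second part. For European options, \cite{MDL} builds a recursive preference system, applies the interchangeability principle of \cite{Shapiro,PLS}, which is based on normal integrands and measurable selection, and then removes wealth from the resulting value functions. For the buyer of an American option, this is redone with the exercise history added to the state. For a writer who does not know the exercise policy, a stopping problem is solved for each fixed hedge by a theorem of \cite{PLS}, and interchangeability is then applied twice more.

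Related dynamic programming results have been obtained by convolution of risk measures \cite{KS}, through Markov decision processes \cite{Rus,BG}, and by a martingale verification theorem for nested coherent measures \cite{PS}. In continuous time, Kumar et al.\ \cite{KMNS} treat American claims with reflected backward equations, and there too the seller's side takes much more work than the buyer's.

To see the idea used here, suppose first that risk is an expectation. The expected cost of any policy is then the initial Bellman value plus the expected sum of its one-period Bellman residuals. This is the performance difference lemma of \cite{KL}. For a nested risk measure $\rho$, the formula survives if the residuals are kept inside $\rho$:
\[
\rho\big(\text{loss}-\text{sum of residuals}\big)=\text{initial Bellman value}.
\]
This is an elementary discrete-time case of the nonlinear Doob decomposition (cf.\ \cite{Peng}), and using it to compare policies is the classical verification method. What makes it effective for ERP is that each residual splits into a hedging part, which is nonnegative and can be made small, and an exercise part, which does not depend on the hedge.

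Our contributions are the following:
\begin{itemize}
\item We derive all the Bellman equations and optimal policies of \cite{MDL} by reading off the sign of the exercise part. The proof cites no result on interchangeability, measurable selection, duality or optimal stopping, and wealth never enters the state.
\item The same argument shows that the writer's infimum over hedges commutes with the supremum over exercise times. A short addition relaxes the integrability assumption of \cite{MDL}.
\item We give a short proof of Theorem D.2 of \cite{MDL}, which identifies the no-arbitrage subset of a closed convex uncertainty set.
\end{itemize}

Section \ref{sec:erp} recalls the pricing model and the midpoint formula. Section \ref{sec:dp} presents the identity and the Bellman equations. Section \ref{sec:wc} treats worst-case risk measures, and Section \ref{sec:end} concludes. The proofs are in the appendices.

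\section{The Equal Risk Pricing Problem}\label{sec:erp}

\subsection{The Pricing Model}

Interest rates are zero. Let $\mathcal{X}(p_0)=p_0+\mathcal{X}(0)$ be the set of self-financing wealth processes with initial capital $p_0$, in continuous or discrete time. The writer and the buyer evaluate losses with convex risk measures $\rho^w$ and $\rho^b$. In particular, each satisfies $\rho(Z+c)=\rho(Z)+c$ for $c\in\R$. If a payoff $F$ due at time $T$ is sold for $p_0$, their minimal risks are
\begin{equation}\label{eq:risks}
\varrho^w(p_0)=\inf_{X\in\mathcal{X}(p_0)}\rho^w(F-X_T),\qquad
\varrho^b(p_0)=\inf_{X\in\mathcal{X}(-p_0)}\rho^b(-F-X_T).
\end{equation}
For an American option, the payoff and the wealth also depend on an exercise time $\tau$ (see Section \ref{sec:dp}). \emph{Without commitment}, one inserts $\sup_\tau$ before $\rho^w$ and $\inf_\tau$ before $\rho^b$ in \eqref{eq:risks}. \emph{With commitment}, both risks are evaluated at an announced exercise time $\tau_0$ that minimizes the buyer's risk.

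\begin{definition}(Equal risk price and fair price interval)
The equal risk price is the unique $p_0^*$ with $\varrho^w(p_0^*)=\varrho^b(p_0^*)\in\R$, if there is one. The fair price interval has endpoints $p_0^b=\sup\{p_0:\varrho^b(p_0)\le0\}$ and $p_0^w=\inf\{p_0:\varrho^w(p_0)\le0\}$. It is called bounded if both are finite.
\end{definition}

\subsection{The Midpoint Formula}

\begin{proposition}\label{prop:mid}
In each of the three settings, the equal risk price exists exactly when the fair price interval is bounded, and then
\[
p_0^*=\frac{\varrho^w(0)-\varrho^b(0)}{2}=\frac{p_0^w+p_0^b}{2}.
\]
The buyer's optimal exercise times do not depend on the price.
\end{proposition}

\begin{remark}
With commitment, the price has to be understood relative to the announced $\tau_0$. For example, take a constant stock, worst-case risk for both parties, and an option that pays $0$ now or either $0$ or $1$ at the next date. Both exercise dates are optimal for the buyer, and they give the prices $0$ and $1/2$.
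\end{remark}

\section{Discrete Dynamic Formulations from a Single Identity}\label{sec:dp}

Let $\F_0\subseteq\dots\subseteq\F_K$ be a filtration with $\F_0$ trivial, let $S_k$ be the adapted stock price, and put $\dS=S_{k+1}-S_k$. Fix $p\in[1,\infty]$ and write $\Lp_k=L^p(\Omega,\F_k,\mathbb{P})$. Relations between random variables hold almost surely. The option pays $F_k$ if it is exercised at date $k$. A \emph{holding} at date $k$ is a real $\F_k$-measurable random variable. We start from the integrability hypothesis of \cite[Assumption 3.1]{MDL}, which is relaxed in Section \ref{sec:relax}.

\begin{assumption}\label{ass:int}
We have $F_k\in\Lp_k$, and $\eta\dS\in\Lp_{k+1}$ for every holding $\eta$ at date $k<K$.
\end{assumption}

\begin{definition}(One-step decomposability \cite{RS,MDL})
A risk measure is one-step decomposable if $\rho=\rho_0\circ\dots\circ\rho_{K-1}$, where each $\rho_k:\Lp_{k+1}\to\Lp_k$ is monotone, convex, and translation invariant in the sense that $\rho_k(Z+C)=\rho_k(Z)+C$ for $C\in\Lp_k$.
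\end{definition}

We treat both parties together. Let $\rho$ be the one-step decomposable risk measure of either one, and let $H_k$ be that party's liability: $H_k=F_k$ for the writer and $H_k=-F_k$ for the buyer. An exercise time is a stopping time $\tau$ with values in $\{0,\dots,K\}$. A hedging policy $\xi$ consists of holdings $\xi_k$ and $\hat\xi_k^0,\dots,\hat\xi_k^k$ at each date $k<K$. Its position, gain and risk under $\tau$ are
\[
\xi_k(\tau)=\xi_k\1\{\tau>k\}+\sum_{i=0}^k\hat\xi_k^i\1\{\tau=i\},\qquad
G(\xi,\tau)=\sum_{k=0}^{K-1}\xi_k(\tau)\dS,\qquad
R(\xi,\tau)=\rho\big(H_\tau-G(\xi,\tau)\big).
\]
Thus trading may continue after exercise. The one-period Bellman operator is
\[
T_kZ=\inf_{q\in\Q}\rho_k(Z-q\dS),\qquad Z\in\Lp_{k+1}.
\]
Using rational $q$ makes the infimum measurable. By parts (ii) and (iii) of Lemma \ref{lem:one} below, it is also the almost sure infimum over all holdings.

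\begin{assumption}\label{ass:fin}
For each $k<K$, there is some $Z\in\Lp_{k+1}$ with $T_kZ\in\Lp_k$.
\end{assumption}

Each of Propositions 3.1, 3.4 and 3.6 of \cite{MDL} assumes that its value functions are in $L^p$, which implies Assumption \ref{ass:fin}. Both assumptions are in force unless stated otherwise. We call a holding $\eta$ \emph{$\epsilon$-optimal for $Z$} if $\rho_k(Z-\eta\dS)\le T_kZ+\epsilon$, and \emph{optimal for $Z$} if this holds with $\epsilon=0$.

\begin{lemma}\label{lem:one}
Let $Z,Z'\in\Lp_{k+1}$ and $A\in\F_k$.
\begin{enumerate}
\item[(i)] If $Z\le Z'$ on $A$, then $\rho_k(Z)\le\rho_k(Z')$ on $A$. Hence $\rho_k$ and $T_k$ are local: their values on $A$ depend only on the values of their argument on $A$.
\item[(ii)] Every holding $\eta$ satisfies $\rho_k(Z-\eta\dS)\ge T_kZ$.
\item[(iii)] We have $T_kZ\in\Lp_k$, and an $\epsilon$-optimal holding for $Z$ exists for every $\epsilon>0$.
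\end{enumerate}
\end{lemma}

Locality is well known (see \cite{CDK} for bounded variables), and we prove it only to be self-contained. The next lemma is the one place where different periods interact.

\begin{lemma}\label{lem:id}
Fix $\xi$ and $\tau$, and take any $N_k\in\Lp_k$, $k=0,\dots,K$, with $N_K=\1\{\tau=K\}H_K$. Define the hedging and exercise residuals
\[
a_k=\rho_k\big(N_{k+1}-\xi_k(\tau)\dS\big)-T_kN_{k+1},\qquad
b_k=\1\{\tau=k\}H_k+T_kN_{k+1}-N_k.
\]
Then
\begin{equation}\label{eq:id}
\rho\Big(H_\tau-G(\xi,\tau)-\sum_{k=0}^{K-1}(a_k+b_k)\Big)=N_0.
\end{equation}
\end{lemma}

We can now state the Bellman equations. Let $\opt$ mean supremum for the writer and infimum for the buyer. In part (b), the argument $1$ indicates that the option has already been exercised, and $0$ that it has not.

\begin{theorem}\label{thm:main}
Let $\rho$ be one-step decomposable, and let Assumptions \ref{ass:int} and \ref{ass:fin} hold.
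\begin{enumerate}
\item[(a)] \textbf{Known exercise time.} Given $\tau$, define
\[
V_K^\tau=\1\{\tau=K\}H_K,\qquad V_k^\tau=\1\{\tau=k\}H_k+T_kV_{k+1}^\tau.
\]
Then $\inf_\xi R(\xi,\tau)=V_0^\tau$. A policy attains this value if each $\xi_k(\tau)$ is optimal for $V_{k+1}^\tau$.
\item[(b)] \textbf{Optimized exercise time.} Define $V_K(1)=0$, $V_K(0)=H_K$, and
\[
V_k(1)=T_kV_{k+1}(1),\qquad V_k(0)=\opt\big\{H_k+V_k(1),\;T_kV_{k+1}(0)\big\}.
\]
Let $\tau^*=\min\{k:V_k(0)=H_k+V_k(1)\}$. Then
\[
\inf_\xi\,\opt_\tau R(\xi,\tau)=\inf_\xi R(\xi,\tau^*)=V_0(0).
\]
A policy attains both infima if each $\xi_k(\tau)$ is optimal for $V_{k+1}(\1\{\tau\le k\})$, where this is required for every $\tau$ in the writer's case and for $\tau=\tau^*$ in the buyer's case.
\end{enumerate}
\end{theorem}

We next read off the statements of \cite{MDL}, with superscripts $w$ and $b$ for the two parties.

\subsection{European Options}

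Take $\tau\equiv K$ in part (a), with $F_k=0$ for $k<K$. This gives Proposition 3.1 of \cite{MDL}, including the hedging policies. The price is
\[
p_0^*=\tfrac12\big(T_0^w\cdots T_{K-1}^w(F_K)-T_0^b\cdots T_{K-1}^b(-F_K)\big).
\]

\subsection{American Options}

By part (b), the buyer's minimal risk is $V_0^b(0)$ and the buyer's $\tau^*$ is a valid choice of $\tau_0$. The writer's minimal risk is given by part (a) with commitment and by part (b) without it. These are Propositions 3.4 and 3.6 of \cite{MDL}, and the respective prices are
\[
p_{\rm c}^*=\tfrac12\big(V_0^{w,\tau_0}-V_0^b(0)\big),\qquad
p_{\rm nc}^*=\tfrac12\big(V_0^w(0)-V_0^b(0)\big).
\]
Since the writer's $\tau^*$ does not depend on the hedge, part (b) also gives
\[
\inf_\xi\sup_\tau R^w(\xi,\tau)=\max_\tau\inf_\xi R^w(\xi,\tau).
\]
So the absence of a commitment costs the writer exactly as much as the least favorable commitment.

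\subsection{Markovian Risk Measures}

In the Markovian setting of \cite{MDL}, the outcome $\omega=(\omega_1,\dots,\omega_K)$ is revealed one coordinate at a time. There is a finite dimensional state $x_k=(S_k,Y_k,\theta_k)$ such that $F_k$ is a function of $x_k$, the next state is a function of $(x_k,\omega_{k+1})$, and
\[
\rho_k\big(g(x_k,\omega_{k+1})\big)=\bar\rho_k\big(g(x_k,\cdot),\theta_k\big)
\]
for some functional $\bar\rho_k$. If $Z$ is a function of $x_{k+1}$, then $Z-q\dS$ has the form $g_q(x_k,\omega_{k+1})$. Hence $T_kZ=\inf_q\bar\rho_k(g_q(x_k,\cdot),\theta_k)$ is a function of $x_k$. By backward induction, so are the European values, $V_k(0)$ and $V_k(1)$, and the recursions become the finite dimensional equations of \cite{MDL}. The same applies to $V_k^{w,\tau_0}$ once the state includes $\1\{\tau_0<k\}$ and both parties' $\theta_k$, because this state determines $\1\{\tau_0=k\}$.

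\subsection{On the Integrability Assumption}\label{sec:relax}

Assumption \ref{ass:int} is restrictive, since it asks every holding to have a gain in $L^p$. One may prefer to read it as a constraint on the holdings. For finite $p$, the identity covers this reading as well.

\begin{proposition}\label{prop:relax}
Let $p<\infty$. In place of Assumption \ref{ass:int}, suppose that $F_k\in\Lp_k$ and $\dS\in\Lp_{k+1}$, and admit only the holdings $\eta$ with $\eta\dS\in\Lp_{k+1}$. Then Theorem \ref{thm:main} still holds.
\end{proposition}

\begin{remark}\label{rem:inf}
For $p=\infty$, this reading would make the equations false. Let $K=2$ and $\Delta S_1=0$, and let $\F_1$ reveal an integer $n\ge2$. Let $\Delta S_2$ then take the values $-1/n^2$, $1/n$ and $1$, all outcomes having positive probability. Let each $\rho_k$ be the conditional essential supremum, and consider the European liability $\1\{\Delta S_2=1/n\}$. Taking $q=n$ shows that the Bellman value is at most $1/2$. But a bounded gain forces $|\eta|\le C$ for some constant $C$, so the risk is at least $\sup_n(1-C/n)=1$.
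\end{remark}

\section{Worst-case Risk Measures}\label{sec:wc}

For worst-case risk measures, there is no need to constrain the gains. Suppose that each $\rho_k$ is a conditional essential supremum, that payoffs and price increments are bounded, and that Assumption \ref{ass:fin} holds with $p=\infty$. These mappings are defined, monotone, convex, local and translation invariant on all real random variables, with $+\infty$ allowed as a value. Moreover, $\rho_k(Z-\eta\dS)$ is finite for every bounded $Z$ and every holding $\eta$. The proof of Theorem \ref{thm:main} therefore applies as written, with all holdings admitted.

It remains to determine which uncertainty sets keep the market risk finite. Let $\U\subseteq\R^K$ be a set of return paths. For $r\in\U$ and $0\le k<K$, let
\[
\U_k(r)=\{x=(x_{k+1},\dots,x_K):(r_1,\dots,r_k,x)\in\U\},\qquad
\pi_k(\U,r)=\inf_\zeta\sup_{x\in\U_k(r)}\Big(-\sum_{\ell=k}^{K-1}\zeta_\ell x_{\ell+1}\Big),
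\]
where the investment $\zeta_\ell$ may depend on the returns up to date $\ell$. Taking $\zeta=0$ shows that $\pi_k\le0$.

\begin{definition}(No-arbitrage subset \cite{MDL})
A set $\U$ has bounded conditional market risk if $\pi_k(\U,r)>-\infty$ for all $r\in\U$ and $0\le k<K$. The no-arbitrage subset of $\U$ is its largest subset with this property, if there is one.
\end{definition}

Write $r^{[k]}=(r_1,\dots,r_k,0,\dots,0)$ for the path stopped at date $k$, so that $r^{[0]}=0$ and $r^{[K]}=r$.

\begin{theorem}\label{thm:na}
If $\U$ is closed and convex, then its no-arbitrage subset exists and equals
\[
\U^0=\{r\in\R^K:r^{[k]}\in\U\text{ for }k=0,\dots,K\}.
\]
\end{theorem}

This is Theorem D.2 of \cite{MDL}, where bounded conditional market risk is written $\U\subseteq\mathcal{A}(\U)$ and $\U^0$ is written $\mathcal{V}(\U)\cap\U$. The four-step proof given there establishes $\mathcal{A}(\U)=\mathcal{V}(\U)$ by backward induction. Its last step applies this equality to arbitrary subsets of $\U$, for which it can fail (take $K=1$ and the set $\{-1,1\}$). We instead apply the classical separation argument of arbitrage theory to all remaining periods at once. This needs no induction and covers arbitrary subsets.

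\section{Conclusion}\label{sec:end}

We have derived the equal risk pricing equations of \cite{MDL} from the identity \eqref{eq:id}. The exercise residual is zero for a known exercise time, nonnegative for the buyer, and nonpositive for a writer without commitment. As a result, the writer's minimax problem takes no more work than the buyer's problem. The argument relies on translation invariance and on the absence of frictions linking successive holdings. Without these, the state would in general have to include wealth or the previous position.

\appendix

\section{Proof for Section \ref{sec:erp}}

\subsection{Proof of Proposition \ref{prop:mid}}

For every hedge and exercise time, the price $p_0$ lowers the writer's risk by $p_0$ and raises the buyer's risk by $p_0$. So the optimizers do not depend on $p_0$, and
\[
\varrho^w(p_0)=\varrho^w(0)-p_0,\qquad \varrho^b(p_0)=\varrho^b(0)+p_0
\]
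in $[-\infty,\infty]$. Hence $p_0^w=\varrho^w(0)$ and $p_0^b=-\varrho^b(0)$. The two functions meet at a finite value exactly when both endpoints are finite, and then they meet only at the midpoint. \qed

\section{Proofs for Section \ref{sec:dp}}

\subsection{Proof of Lemma \ref{lem:one}}

For $Z,W\in\Lp_{k+1}$, convexity gives
\begin{equation}\label{eq:cvx}
\rho_k(Z+W/n)\le(1-\tfrac1n)\rho_k(Z)+\tfrac1n\rho_k(Z+W)\longrightarrow\rho_k(Z)\qquad(n\to\infty).
\end{equation}

(i) We use the series familiar from proofs of automatic continuity (cf.\ \cite{BF}). Choose constants $c_n\ge0$ with $\|(Z-Z'-c_n)^+\|_p\le2^{-n}$, and let $W=\sum_n n(Z-Z'-c_n)^+\in\Lp_{k+1}$. Then $Z\le Z'+W/n+c_n\1_{A^c}$. By monotonicity and translation invariance, $\rho_k(Z)\le\rho_k(Z'+W/n)$ on $A$. Now apply \eqref{eq:cvx}.

(ii) On the event $\{|\eta-q|\le1/n\}$, where $q\in\Q$, part (i) gives
\[
T_kZ\le\rho_k(Z-q\dS)\le\rho_k\big(Z-\eta\dS+|\dS|/n\big).
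\]
For each $n$, these countably many events cover $\Omega$. Apply \eqref{eq:cvx} again.

(iii) Take $Z'$ with $T_kZ'\in\Lp_k$. Since $Z'-\frac q2\dS$ is the average of $Z-q\dS$ and $2Z'-Z$, convexity gives the first inequality in
\[
2T_kZ'-\rho_k(2Z'-Z)\le T_kZ\le\rho_k(Z).
\]
The second is the choice $q=0$. So $T_kZ\in\Lp_k$. Enumerate $\Q$, and let $\eta(\omega)$ be the first $q$ for which $\rho_k(Z-q\dS)\le T_kZ+\epsilon$ at $\omega$. This is a holding, and it is $\epsilon$-optimal by locality on each event $\{\eta=q\}$. \qed

\subsection{Proof of Lemma \ref{lem:id}}

Put $Z_k=N_{k+1}-\xi_k(\tau)\dS$ and $D_k=Z_k-\rho_k(Z_k)$. Then $D_k\in\Lp_{k+1}$, $\rho_k(D_k)=0$, and
\[
D_k=N_{k+1}-N_k+\1\{\tau=k\}H_k-\xi_k(\tau)\dS-(a_k+b_k).
\]
Summing over $k$ shows that the argument of $\rho$ in \eqref{eq:id} is $N_0+D_0+\dots+D_{K-1}$. By translation invariance, $\rho_{K-1}$ deletes the last term of this sum, $\rho_{K-2}$ deletes the one before it, and so on until only $N_0$ remains. \qed

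\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By Lemma \ref{lem:one}(ii), $a_k\ge0$. Since $\rho$ is monotone and translation invariant, \eqref{eq:id} gives
\begin{align}
b_k\ge0\text{ for all }k\quad&\Longrightarrow\quad R(\xi,\tau)\ge N_0,\label{eq:low}\\
b_k\le0\text{ and }a_k\le\epsilon\text{ for all }k\quad&\Longrightarrow\quad R(\xi,\tau)\le N_0+K\epsilon.\label{eq:up}
\end{align}

\noindent\textbf{Part (a).} Take $N_k=V_k^\tau$, so that $b_k=0$. Then \eqref{eq:low} applies to every policy, and \eqref{eq:up} applies to a policy in which $\xi_k=\hat\xi_k^0=\dots=\hat\xi_k^k$ is $\epsilon$-optimal for $V_{k+1}^\tau$. Let $\epsilon\to0$.

\medskip
\noindent\textbf{Part (b).} Given $\tau$, take $N_k=V_k(\1\{\tau<k\})$. Then $N_0=V_0(0)$ and $N_K=\1\{\tau=K\}H_K$. Since $\{\tau\le k\}\in\F_k$, locality gives
\begin{equation}\label{eq:b}
b_k=\begin{cases}
T_kV_{k+1}(0)-V_k(0)&\text{on }\{\tau>k\},\\
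H_k+V_k(1)-V_k(0)&\text{on }\{\tau=k\},\\
0&\text{on }\{\tau<k\}.
\end{cases}
\end{equation}
Let $\xi^\epsilon$ be a policy in which $\xi_k$ is $\epsilon$-optimal for $V_{k+1}(0)$ and every $\hat\xi_k^i$ is $\epsilon$-optimal for $V_{k+1}(1)$. By locality, it has $a_k\le\epsilon$ for every $\tau$. We now read off the sign of \eqref{eq:b}.
\begin{itemize}
\item For $\tau=\tau^*$ we have $b_k=0$, because $V_k(0)$ equals $T_kV_{k+1}(0)$ before $\tau^*$ and equals $H_k+V_k(1)$ at $\tau^*$. By \eqref{eq:low} and \eqref{eq:up}, $\inf_\xi R(\xi,\tau^*)=V_0(0)$.
\item For the buyer, $V_k(0)$ is the smaller of these two quantities, so $b_k\ge0$ for every $\tau$. By \eqref{eq:low}, $\inf_\xi\inf_\tau R(\xi,\tau)\ge V_0(0)$.
\item For the writer, it is the larger, so $b_k\le0$ for every $\tau$. By \eqref{eq:up} applied to $\xi^\epsilon$, $\inf_\xi\sup_\tau R(\xi,\tau)\le V_0(0)$.
\end{itemize}
In the last two items, the reverse inequality follows from the first by taking $\tau=\tau^*$.

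\medskip
In both parts, the claim about optimal policies is \eqref{eq:up} with $\epsilon=0$. \qed

\subsection{Proof of Proposition \ref{prop:relax}}

The only step affected by the constraint is the use of $\epsilon$-optimal holdings, which may no longer be admissible. We replace them by bounded ones. Let $q_1,q_2,\dots$ enumerate $\Q$. For $Z\in\Lp_{k+1}$, the errors
\[
e_m=\min_{j\le m}\rho_k(Z-q_j\dS)-T_kZ\in\Lp_k
\]
decrease to $0$. By dominated convergence, there are $m_n$ with $\|e_{m_n}\|_p\le2^{-n}$. Put $W_Z=\sum_n ne_{m_n}\in\Lp_k$. The first minimizer among $q_1,\dots,q_{m_n}$ is a bounded holding, and by locality its error is $e_{m_n}\le W_Z/n$.

Use these holdings in place of the $\epsilon$-optimal ones in Appendix \ref{app:main}, and call the resulting policy $\xi^n$. Let $W\ge0$ be the sum of the finitely many $W_Z$ involved. Wherever \eqref{eq:up} was applied with $\epsilon>0$, we now have $B:=\sum_k(a_k+b_k)\le W/n$. With $\lambda=1-1/n$, it follows that
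\[
H_\tau-G(\lambda\xi^n,\tau)\le\lambda\big(H_\tau-G(\xi^n,\tau)-B\big)+\tfrac1n\big(\max_jH_j+W\big).
\]
The composition $\rho$ is monotone and convex, so \eqref{eq:id} yields
\[
R(\lambda\xi^n,\tau)\le\lambda N_0+\tfrac1n\,\rho\big(\max_jH_j+W\big).
\]
The right side tends to $N_0$, and in part (b) it does not depend on $\tau$. It therefore replaces the bound $N_0+K\epsilon$. \qed

\section{Proof for Section \ref{sec:wc}}

\subsection{Proof of Theorem \ref{thm:na}}

Clearly $\U^0\subseteq\U$. If $r\in\U^0$, then $r^{[k]}\in\U^0$, because $(r^{[k]})^{[j]}=r^{[\min(j,k)]}$. The continuation $x=0$ is thus available in $\U^0$, and $\pi_k(\U^0,r)\ge0$. So $\U^0$ has bounded conditional market risk.

Now let $\U'\subseteq\U$ contain a path $r\notin\U^0$, so that $r^{[k]}\notin\U$ for some $k<K$. The set $\U_k(r)$ is nonempty, closed and convex, and it does not contain $0$. Its point $z$ nearest to $0$ satisfies $z\cdot x\ge|z|^2>0$ for all $x\in\U_k(r)$, hence for all $x\in\U'_k(r)$. The deterministic investments $\zeta_\ell=tz_{\ell+1}$ give $\pi_k(\U',r)\le-t|z|^2$ for every $t>0$, so $\pi_k(\U',r)=-\infty$. Every subset of $\U$ with bounded conditional market risk is therefore contained in $\U^0$. \qed

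\end{document}
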